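# Learning Random Markov Chains from Non-sequence Data: A Phase Transition in the Cost of Matching States

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Schneider showed that a Markov chain can be learned from sets of untimed snapshots. Their method recovers an expected transition matrix up to a permutation of its columns, and then finds the permutation by sorting stationary probabilities. This requires initial distributions centered at the stationary distribution, and its cost grows as the gaps between stationary probabilities shrink.

We determine how far this step can be improved for a $k$-state chain whose columns are independent Dirichlet$(\beta,\dots,\beta)$ vectors. The parameters $\beta\ne2$, the geometric time parameter $r\in(0,1)$ and the concentration of the initial distributions are fixed and known. For sets of sufficiently large polynomial size, the number of sets needed to learn every column is $k^{1+o(1)}$ if $\beta<2$ and $k^{6+o(1)}$ if $\beta>2$. For $\beta>2$, no set size brings this below $k^{5-o(1)}$, and with a uniform center only a vanishing fraction of the columns can be learned from any amount of data. For $\beta<2$, which includes uniformly random chains, nonnegativity alone determines the permutation with high probability, and we find it in polynomial time.

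## 1 Introduction

Many dynamic processes can only be studied through snapshots, for instance because each measurement destroys the individual being measured. Huang and Schneider [1] gave a model in which such data provably determine a Markov chain or a hidden Markov model (HMM). The data come in $N$ sets of size $n$. Each set has its own Dirichlet initial distribution, and each observation is taken after an unrecorded geometric number of steps. A set is then a document from a topic model whose topics are the columns of the expected transition matrix $T$, so tensor decomposition [2] applies.

One difficulty has no counterpart in topic modeling. Topics may be listed in any order, but each column of $T$ belongs to a particular state. To match columns with states, [1] assumes that the Dirichlet mean equals the stationary distribution $\pi$, and sorts two estimates of $\pi$. An experimenter would find this assumption hard to arrange. It also puts a term proportional to $\delta_{\min}^{-2}$ into the sample bound, where $\delta_{\min}=\min_{i\ne j}|\pi_i^{-1/2}-\pi_j^{-1/2}|$. It is natural to ask whether the assumption and the term are needed and, as [1] does, whether larger sets can replace more sets.

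Later work does not settle these questions. Recent identifiability results and minimax rates for topic models [3, 4, 5] measure error up to a permutation of the topics, so they do not see the matching problem. Barsotti et al. [6] recover a chain observed at random times using known zero entries, but their observations are ordered and no matching is required. We know of no earlier lower bound for the matching step, and no method for it that avoids the stationarity assumption.

We answer these questions for random chains with Dirichlet$(\beta)$ columns. The table shows the number of sets that is necessary and sufficient when $n=k^C$ for a large constant $C$, with the other parameters fixed and known.

| Goal | $\beta<2$ | $\beta>2$ |
|---|---|---|
| all columns, stationary center | $k^{1+o(1)}$ | $k^{6+o(1)}$ |
| all but $o(k)$ columns, stationary center | $k^{1+o(1)}$ | $k^{4+o(1)}$ |
| either goal, uniform center | $k^{1+o(1)}$ | impossible |

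For every $\beta$, the unordered columns of $T$ can be recovered from $O(k\log k)$ such sets. The jump is therefore due entirely to matching. Above the threshold, sorting attains the best possible exponent. Below it, both sorting and the stationarity assumption can be dropped.

Several ideas come from elsewhere. Huang and Schneider already use the distance from the stochastic matrices to select the scalar $r$, and we use a similar criterion to select a permutation. The value $2$ is the classical boundary for finite Fisher information in a Gamma location family [9]. Transposition arguments and doubly stochastic relaxations are familiar from graph matching [10, 11]. Our uniform lower bounds on empirical processes follow Mendelson [12], and the linear programs in Appendix D adapt those of Spielman, Wang and Wright [13].

Section 2 introduces the random chains, Section 3 gives the results and the algorithm, and Section 4 concludes. Proofs are in the appendices.

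## 2 Random Transition Matrices

We write $M_j$ for the $j$-th column of $M$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The entrywise $\ell_1$ and maximum norms are $|\cdot|_1$ and $|\cdot|_\infty$, and $M^\pm=\max(\pm M,0)$ entrywise. Let $J=\mathbf 1\mathbf 1^\top/k$.

Limits are taken as $k\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ may depend on the fixed parameters and may change between lines. We write $a\prec b$, or $a=O_\prec(b)$, if for each fixed $\epsilon>0$, whp $|a|\le k^\epsilon b$ *simultaneously for all indices and matrices over which the statement ranges*.

Fix $\beta>0$. Let $W$ be a $k\times k$ matrix of independent Gamma$(\beta,1)$ variables, and put
$$Z_j=\sum_iW_{ij},\qquad P_{ij}=W_{ij}/Z_j,\qquad G=P-J,\qquad H=\sqrt k\,G .$$
The column-stochastic matrix $P$ has density $\varphi(P)\propto\prod_{ij}P_{ij}^{\beta-1}$. For $\beta=1$ it is uniform over all transition matrices [7]. Its stationary distribution $\pi$ is close to uniform; see [8] for general results of this kind.

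Fix $r\in(0,1)$, and let $q=1-r$ and $T=rP(I-qP)^{-1}$.

**Lemma 1.** *For every $\beta>0$:*

1. *$|W|_\infty\prec1$, $\;Z_j/(k\beta)-1\prec k^{-1/2}$, $\;|G|_\infty\prec k^{-1}$ and $\|G\|\prec k^{-1/2}$.*
2. *For some deterministic $a_k\ge c$, all entries of $H^2$, $\;H^\top H-\beta^{-1}I$ and $H^\top H^2H^\top-a_kI$ are $O_\prec(k^{-1/2})$.*
3. *$\pi_i-1/k\prec k^{-3/2}$ and $\pi_i-1/k-(G\mathbf 1)_i/k\prec k^{-2}$.*
4. *$\|T-J\|\prec k^{-1/2}$, $\;|T|_\infty\prec k^{-1}$ and $\|T_j-\mathbf 1/k-rG_j\|\prec k^{-1}$. Whp $\|T^{-1}\|\le k^C$.*
5. *There is $\epsilon_0=\epsilon_0(\beta)>0$ such that $\sup_x\Pr(|P_1-x|_1\le3\epsilon_0)\le e^{-ck}$ for large $k$.*

The proof is in Appendix A. We say that an estimator $\widehat P$ *learns column $j$* if $|\widehat P_j-P_j|_1\le\epsilon_0$. In our upper bounds, the error of the learned columns in fact tends to zero.

## 3 Limits of Learning from Non-sequence Data

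We treat observed chains first and then transfer the results to HMMs.

### 3.1 First-order Markov Models

Fix $\alpha_0>0$ and a probability vector $\mu$, called the *center*. Each of the $N$ sets is generated independently as follows.

- Draw an initial distribution $\theta\sim\mathsf{Dirichlet}(\alpha_0\mu)$.
- Independently $n$ times, draw a state from $\theta$, run the chain for a $\mathsf{Geometric}(r)$ number of steps in $\{1,2,\dots\}$, and record the final state.

Given $\theta$, the observations are i.i.d. with law $T\theta$. The model of [1] has the *stationary center* $\mu=\pi$. More generally, we call $\mu=\mu(P)$ *balanced* if whp $1/(Lk)\le\mu_i\le L/k$ for all $i$, for a fixed $L$. The stationary center and the *uniform center* $\mathbf 1/k$ are both balanced. The learner knows $k,\beta,r,\alpha_0$ and $L$. Probabilities are over both $P$ and the data.

The map $P\mapsto T$ has inverse $\Psi(A)=A(rI+qA)^{-1}$. A three-state example shows what can happen when $\Psi$ is applied to wrongly ordered columns. Let $S$ be the cyclic shift, $P=(I+S)/2$ and $r=1/2$. Then $T=(5I+6S+2S^2)/13$, and
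$$\Psi(TS)=\tfrac17(-I+3S+5S^2),\qquad \Psi(TS^2)=\tfrac1{19}(11I+S+7S^2).$$
The first ordering is exposed by a negative entry. The second gives a valid chain, which under the uniform center produces exactly the same data as $P$.

In general, for doubly stochastic $X$ let $B(X)=T(rI+qXT)^{-1}$. From $T=P(rI+qT)$ we get
$$rI+qXT=\big(I-q(I-X)P\big)(rI+qT).$$
Since $(I-X)P=(I-X)G$ has norm $o(1)$ whp, these matrices are invertible, and
$$B(X)=P\big(I-q(I-X)P\big)^{-1},\qquad \Psi(TX)=B(X)X\ \text{ if $X$ is a permutation matrix}.\tag{1}$$
For a transposition $X$, the entries of $B(X)-P$ have size about $k^{-2}$, and about $k^{2-\beta}$ entries of $P$ are that small. This suggests a threshold at $\beta=2$. We begin with the lower bound, writing $\ell_n=\min\{k,\log 2n\}$.

**Theorem 1.** *Let $\beta>2$ and fix $\epsilon\in(0,1)$. The following hold for every estimator and every set size $n=n(k)$.*

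*(a) With the stationary center and $N\le k^{6-\epsilon}/\ell_n$, the probability of learning all columns tends to zero.*

*(b) With the stationary center and $N\le k^{4-\epsilon}/\ell_n$, the expected fraction of columns learned tends to zero.*

*(c) With the uniform center, the expected fraction of columns learned tends to zero for every $N=N(k)$.*

The proof is in Appendix B. It also shows that $\delta_{\min}=k^{-2+o(1)}$ whp. For polynomial $n$, part (a) thus requires $k^{2-o(1)}\delta_{\min}^{-2}$ sets. The sorting rule of [1] attains both exponents once the columns are estimated accurately.

**Theorem 2.** *Let $\beta>2$, fix $\epsilon\in(0,1)$, and use the stationary center. There are a constant $C$ and a polynomial-time estimator with the following property for $n\ge k^C$. Whp it learns all columns if $N\ge k^{6+\epsilon}$, and all but $o(k)$ columns if $N\ge k^{4+\epsilon}$.*

The proof is in Appendix D.

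For $\beta<2$ we must exclude all $k!-1$ wrong orderings, and do so efficiently. Algorithm 1 linearizes $B$ at the current guess and minimizes the negative part over a shrinking neighborhood.

---

**Algorithm 1** Matching columns to states by nonnegativity

**input** $r$ and an estimate $\widehat A$ of $T\Pi$, for an unknown permutation matrix $\Pi$.

1. Set $X=J$ and $s=k$.
2. Compute $B=\widehat A(rI+qX\widehat A)^{-1}$.
3. To additive accuracy $k^{-2}$, minimize $\|(B-qB(Y-X)B)^-\|_F$ over doubly stochastic $Y$ with $|Y-X|_1\le2s$.
4. Replace $X$ by a permutation matrix nearest to $Y$ in Frobenius norm, and replace $s$ by $s/2$. If $s\ge1$, return to Step 2.

**output** $X$ and $\widehat P=\Psi(\widehat AX)$.

---

Each of the $O(\log k)$ rounds solves a convex program and an assignment problem.

**Theorem 3.** *Let $0<\beta<2$. Whp $P$ has both of the following properties.*

*(a) The identity is the only permutation matrix $X$ for which $\Psi(TX)$ is nonnegative.*

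*(b) For every permutation matrix $\Pi$ and every $\widehat A$ with $\|\widehat A-T\Pi\|_F\le k^{-2}$, Algorithm 1 returns $X=\Pi^{-1}$, and $\|\widehat P-P\|_F=O(k^{-2})$.*

The proof is in Appendix C. The theorem makes no reference to the initial distributions, so it can be combined with any sufficiently accurate topic estimator. The estimator of Appendix D gives a nearly optimal number of sets.

**Theorem 4.** *(a) Let $0<\beta<2$ and let the center be balanced. There is $C$ such that, for $N\ge Ck\log k$ and $n\ge k^C$, a polynomial-time estimator whp learns all columns.*

*(b) For every $\beta>0$ there is $c>0$ such that, for any center and $N\log(n+1)\le ck$, every estimator whp learns fewer than half of the columns.*

The proof is in Appendix D.

### 3.2 Hidden Markov Models

Now suppose that a final state $j$ is seen only through $U_j+\mathcal N(0,\sigma^2I_d)$, where $U\in\mathbb R^{d\times k}$ is deterministic and has rank $k$. The learner returns $(\widehat U,\widehat P)$. Before $\widehat P$ is assessed, the states are relabeled to best align $\widehat U$ with $U$.

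**Corollary 1.** *Theorem 1 holds for this HMM, even if $U$ and $\sigma$ are known. If $d$, $\sigma$, $\|U\|$ and $\|U^\dagger\|$ are polynomially bounded in $k$, then Theorems 2 and 4(a) hold with $U$ and $\sigma$ unknown.*

The proof is in Appendix D.

## 4 Conclusions

For Dirichlet chains with $\beta>2$, the centering assumption of [1] cannot simply be dropped, and small stationary gaps impose a cost that larger sets cannot remove. For $\beta<2$, the rare transitions identify the states, and nearly linearly many large sets suffice.

We have not treated the critical value $\beta=2$, unknown $r$, or other ensembles. Our upper bounds use polynomially large sets with an exponent that we have not optimized. Theorem 1 applies to small sets such as $n=3$, but we do not claim that it is tight there.

## References

[1] T.-K. Huang and J. Schneider. Learning hidden Markov models from non-sequence data via tensor decomposition. *NIPS*, 2013.

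[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[3] D. Do, S. Chakraborty, J. Terhorst and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

[4] V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

[5] V. Nguyen and N. Ho. The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267.

[6] F. Barsotti, Y. De Castro, T. Espinasse and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384.

[7] D. Chafaï. The Dirichlet Markov ensemble. arXiv:0709.4678.

[8] J. Calvert, F. den Hollander and D. Randall. On the principal eigenvectors of random Markov matrices. arXiv:2505.01608.

[9] I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

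[10] D. Cullina and N. Kiyavash. Improved achievability and converse bounds for Erdős–Rényi graph matching. *SIGMETRICS*, 2016.

[11] Y. Aflalo, A. Bronstein and R. Kimmel. On convex relaxation of graph isomorphism. *PNAS*, 2015.

[12] S. Mendelson. Learning without concentration. *JACM*, 2015.

[13] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] D. Hsu and S. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013.

## A Proof of Lemma 1

**Part 1.** For fixed $p$, each of the following has $L^p$ norm at most $k^{o(1)}$:
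$$|W|_\infty,\qquad \max_j k/Z_j,\qquad \max_j|Z_j-k\beta|/\sqrt k,\qquad \|W-\beta\mathbf 1\mathbf 1^\top\|/\sqrt k .$$
The first three bounds follow from Gamma moments and a union bound. For the last, symmetrize, condition on the absolute values of the entries, and use the sub-Gaussian norm bound [14, Theorem 4.4.5]. Since
$$G=(I-J)(W-\beta\mathbf 1\mathbf 1^\top)\,\mathrm{diag}(Z)^{-1},$$
part 1 follows, and $\|H\|$ also has $L^p$ norm at most $k^{o(1)}$.

**Part 2.** The product Gamma law satisfies the Laguerre Poincaré inequality [15]:
$$\mathrm{Var}\,F\le\mathbb E\,\mathcal D(F)^2,\qquad \mathcal D(F)^2=\sum_{ij}W_{ij}(\partial_{ij}F)^2 .$$
For centered $F$ and $p\ge4$, apply it to $|F|^{p/2}$ and use Hölder's inequality to get
$$\|F\|_{L^p}^p\le\|F\|_{L^{p/2}}^p+(p/2)^2\|F\|_{L^p}^{p-2}\|\mathcal D(F)\|_{L^p}^2 .$$
Induction over $p=2,4,8,\dots$ gives $\|F-\mathbb EF\|_{L^p}\le C_p\|\mathcal D(F)\|_{L^p}$.

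Let $w$ be a fixed product of $t$ factors from $\{H,H^\top\}$, and let $F=x^\top wy$ for deterministic unit vectors $x,y$. The gradient of $F$ in $H$ has Frobenius norm at most $t\|H\|^{t-1}$. The derivative of $H_j$ in $W_j$ is $\sqrt k(I-P_j\mathbf 1^\top)/Z_j$, which has norm at most $\sqrt k(2+\|H\|)/Z_j$. Hence $\|\mathcal D(F)\|_{L^p}\le k^{-1/2+o(1)}$. Therefore, simultaneously over polynomially many $x,y$,
$$x^\top(w-\mathbb Ew)y\prec k^{-1/2}.\tag{2}$$

By exchangeability, $\mathbb Ew$ has a common diagonal entry $a$ and a common off-diagonal entry $b$. Its eigenvalues $a-b$ and $a+(k-1)b$ are at most $k^{o(1)}$ in modulus, so $|b|\le k^{-1+o(1)}$. It remains to compute $a$. The columns of $H$ are independent and centered, so
$$\mathbb E(H^2)_{11}=\mathbb EH_{11}^2=O(1/k),\qquad \mathbb E\|H_1\|^2=\frac{k-1}{k\beta+1}.$$
For $w=H^\top H^2H^\top$, take the trace and condition on $H_1$:
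$$a_k=\tfrac1k\mathbb E\|H^2\|_F^2=\mathbb E\|HH_1\|^2\ge\sum_{l\ne1}\mathbb EH_{l1}^2\;\mathbb E\|H_l\|^2\longrightarrow\beta^{-2}.$$

**Part 3.** Since $\pi=\mathbf 1/k+G\pi$, whp $\pi=\sum_{t\ge0}G^t\mathbf 1/k$. By (2) and the bound on $a+(k-1)b$, we have $(H^t\mathbf 1)_i\prec1$ for $t=1,2$. The terms with $t=1$ and $t=2$ therefore have entries $O_\prec(k^{-3/2})$ and $O_\prec(k^{-2})$. The terms with $t\ge3$ have total norm $O_\prec(k^{-2})$.

**Part 4.** $T$ is $P$ times a stochastic matrix, so $|T|_\infty\le|P|_\infty\prec1/k$. This gives $\|T\|\prec1$ and $\|T_j\|\prec k^{-1/2}$. The identity $T-J=rG+qGT$ yields the other two estimates.

For the inverse, $T^{-1}=(\mathrm{diag}(Z)W^{-1}-qI)/r$. Row $j$ of $W^{-1}$ has norm $1/|v^\top W_j|$, where $v$ is a unit normal to the other columns. Some coordinate of $v$ is at least $k^{-1/2}$ in modulus, and the Gamma law gives an interval of length $t$ mass at most $Ct^{\min(\beta,1)}$. Thus $\Pr(|v^\top W_j|\le t)\le C(\sqrt k\,t)^{\min(\beta,1)}$, and a union bound over $j$ applies.

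**Part 5.** Choose $c_0$ so that $W_{11}/\beta$ gives every interval of length $2c_0$ mass at most $1/2$. With probability $1-e^{-ck}$, at least $k/4$ indices satisfy $|W_{i1}/\beta-kx_i|\ge c_0$, and also
$$|P_1-W_1/(k\beta)|_1=|1-Z_1/(k\beta)|\le c_0/8 .$$
Then $|P_1-x|_1\ge c_0/8$. Take $\epsilon_0=c_0/25$. ∎

## B Proof of Theorem 1

Throughout this appendix $\beta>2$. We show that exchanging two columns of $T$ changes the prior density by only a factor $k^{o(1)}$, and that many such exchanges barely change the law of the data.

### B.1 Exchanging Two Columns

Let $\Pi_{ab}=I-uu^\top$, where $u=e_a-e_b$, and define $\Phi_{ab}(P)=\Psi(T\Pi_{ab})$. This map is injective on its domain. Put
$$x=Pu,\qquad y=P^\top u,\qquad \omega=u^\top Pu=x_a-x_b=y_a-y_b,\qquad \lambda=\frac q{1-q\omega}.$$
By (1) and the Sherman–Morrison formula,
$$\Phi_{ab}(P)=(P+\lambda xy^\top)\Pi_{ab}.\tag{3}$$

The differential of $P\mapsto P(I-quu^\top P)^{-1}$ is
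$$dP\mapsto(I-qPuu^\top)^{-1}\,dP\,(I-quu^\top P)^{-1}.$$
It acts on the space $\mathbf 1^\perp\otimes\mathbb R^k$ of matrices with zero column sums. Both factors have determinant $(1-q\omega)^{-1}$. The left factor fixes $\mathbf 1^\top$, so it has the same determinant on $\mathbf 1^\perp$. The Jacobian of $\Phi_{ab}$ is therefore $|1-q\omega|^{-(2k-1)}$. Define
$$\rho_{ab}=|1-q\omega|^{-(2k-1)}\,\varphi(\Phi_{ab}(P))/\varphi(P).$$

**Lemma 2.** *Whp, for all $a\ne b$, the matrix $\Phi_{ab}(P)$ is positive and stochastic, and $|\log\rho_{ab}|\le C\sqrt{\log k}$.*

*Proof.* Fix $\gamma\in(0,1/2)$ with $\beta(1-\gamma)>2$. Whp every $W_{ij}$ lies in $[k^{-1+\gamma},\log^2k]$. Condition on this event. The entries remain i.i.d., with
$$\mathbb EW_{ij}=\beta+O(1/k),\qquad \mathbb EW_{ij}^{-1}=\frac1{\beta-1}+O(1/k),\qquad \mathbb EW_{ij}^{-2}=O(1).$$
The relative change of entry $(i,j)$ in (3) is
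$$\zeta_{ij}=\frac{\lambda x_iy_j}{P_{ij}}=\frac{\lambda x_i(W_{aj}-W_{bj})}{W_{ij}}\prec k^{-\gamma}.$$
This proves positivity, and $\mathbf 1^\top x=0$ gives the column sums. Since $\omega\prec1/k$,
$$\log\rho_{ab}=2kq\omega+(\beta-1)\sum_{ij}\log(1+\zeta_{ij})+o(1).\tag{4}$$

First consider $i,j\notin\{a,b\}$, and condition on rows and columns $a,b$ of $W$. By Hoeffding's inequality, whp all pairs satisfy
$$\|x\|^2=O(1/k),\qquad \sum_j(W_{aj}-W_{bj})^2=O(k),\qquad \sum_{j\ne a,b}(W_{aj}-W_{bj})\prec\sqrt k .$$
Also $\sum_{i\ne a,b}x_i=-x_a-x_b\prec1/k$. The remaining $\zeta_{ij}$ are conditionally independent and bounded by $k^{-\gamma/2}$. They satisfy $\sum\mathbb E\zeta_{ij}=o(1)$ and $\sum\mathbb E\zeta_{ij}^2=O(1)$. So their contribution to (4) has conditional mean and variance $O(1)$. By Bernstein's inequality it is $O(\sqrt{\log k})$ with conditional probability at least $1-k^{-3}$, which allows a union bound over pairs.

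Next consider rows and columns $a,b$. Bernstein's inequality gives
$$\sum_j\frac{W_{bj}}{W_{aj}}=\frac{k\beta}{\beta-1}+O_\prec(k^{1-\gamma}).$$
The same estimate holds for $\sum_iP_{ib}/P_{ia}=(Z_a/Z_b)\sum_iW_{ib}/W_{ia}$. Up to $o(1)$, the sums of $\zeta_{ij}$ over row $a$, row $b$, column $a$ and column $b$ are therefore $\lambda k/(\beta-1)$ times $-x_a$, $x_b$, $-y_a$ and $y_b$, respectively. The four entries counted twice contribute $o(1)$. On these rows and columns $\sum|\zeta_{ij}|\prec1$, so $\sum\zeta_{ij}^2=o(1)$. Their total contribution to (4) is $-2kq\omega+o(1)$, which cancels the first term. ∎

### B.2 Spacings of the Stationary Probabilities

Call a pair $\{a,b\}$ *$\delta$-close* if $|\pi_a-\pi_b|\le\delta$. Let $Q(\delta)$ be the number of such pairs.

**Lemma 3.** *Let $\delta=k^{-\tau}$ with $\tau>2$ fixed. Then $Q(\delta)\prec k^{7/2}\delta$. If $\tau<7/2$, then also $k^{7/2}\delta\prec Q(\delta)$.*

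*Proof.* We add independent noise to $\pi$ while barely changing the law of $P$. Let $h=k^{-2}/\log k$, let $\xi^0$ have independent uniform entries in $[-h,h]$, and set
$$\xi=(I-J)\xi^0,\qquad v=(I-P)\xi=(I-G)\xi,\qquad P^\xi=P+v\mathbf 1^\top .$$
Then $\mathbf 1^\top v=0$ and $P^\xi(\pi+\xi)=\pi+\xi$. For fixed $\xi$, the map $P\mapsto P^\xi$ is an affine bijection of the matrices with unit column sums. It preserves volume because $\det(I-\xi\mathbf 1^\top)=1$.

When $\|G\|\le1$, we have $\mathbb E[(z^\top v)^2\mid P]\le4h^2\|z\|^2$ for every $z$. Since $\beta>2$, we have $\mathbb EP_{ij}^{-2}=O(k^2)$. The columns are independent, so $z_i=\sum_j(P_{ij}^{-1}-\mathbb EP_{ij}^{-1})$ satisfies $\mathbb E\|z\|^2=O(k^4)$. As $h^2k^4\to0$, both
$$\sum_{ij}\frac{v_i^2}{P_{ij}^2}\qquad\text{and}\qquad\sum_{ij}\frac{v_i}{P_{ij}}=z^\top v$$
tend to zero in probability. Hence $P^\xi$ is whp positive, and $\varphi(P^\xi)/\varphi(P)\to1$ in probability. By volume preservation, the total variation distance between the laws of $P^\xi$ and $P$ is at most $\mathbb E(1-\varphi(P^\xi)/\varphi(P))^+\to0$. It therefore suffices to count close pairs of $\pi+\xi^0$.

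*Upper bound.* Only pairs with $|\pi_a-\pi_b|\le3h$ can become $\delta$-close. By Lemma 1(3), such pairs satisfy $\sum_j(P_{aj}-P_{bj})\prec1/k$. This is a sum of i.i.d. centered terms with bounded standardized third moments, and its standard deviation has order $k^{-1/2}$. The Berry–Esseen theorem and Markov's inequality show that there are $O_\prec(k^{3/2})$ such pairs. Each becomes $\delta$-close with probability at most $\delta/h$, and Markov's inequality gives the claim.

*Lower bound.* By Lemma 1(3), $O_\prec(k^{1/2})$ bins of length $h$ cover all the $\pi_i$. By Cauchy–Schwarz, the number $Q_0$ of pairs sharing a bin satisfies $k^{3/2}\prec Q_0$. Given $\pi$, each of these pairs becomes $\delta$-close with probability between $\delta/(4h)$ and $\delta/h$. Disjoint pairs are independent, and two overlapping pairs both become close with probability at most $(\delta/h)^2$. The resulting count has mean at least $Q_0\delta/(4h)$ and variance at most $Q_0\delta/h+2kQ_0(\delta/h)^2$. For $\tau<7/2$ the variance is negligible compared with the squared mean, and Chebyshev's inequality applies. ∎

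In particular, the smallest gap is $k^{-7/2+o(1)}$, and so $\delta_{\min}=k^{-2+o(1)}$.

### B.3 Completing the Proof

Let $\mathcal G$ be the set of $P$ that satisfy the conclusion of Lemma 2 and the following conditions:

- $\|T-J\|\le1/2$, and $1/(2k)\le\pi_i\le2/k$ for all $i$;
- distinct columns of $P$ are more than $3\epsilon_0$ apart in $\ell_1$;
- for all $a\ne b$, each column of $\Phi_{ab}(P)-P\Pi_{ab}$ has $\ell_1$ norm at most $k^{-1/2}$.

By Lemmas 1 and 2 and by (3), $P\in\mathcal G$ whp. Let $\mathbb P_P$ be the law of the data given $P$. For $P\in\mathcal G$, let $\Lambda_{ab}$ be the likelihood ratio of $\mathbb P_{\Phi_{ab}(P)}$ to $\mathbb P_P$.

**Lemma 4.** *With the stationary center, let $P\in\mathcal G$ and let $\{a,b\}$ be $\delta$-close, where $\delta\le k^{-2}$. Then $\mathbb P_P(\Lambda_{ab}<1/2)\le C\delta\sqrt{Nk\ell_n}$.*

*Proof.* Let $\pi'$ be stationary for $\Phi_{ab}(P)$, and put $\nu=\Pi_{ab}\pi'$. The data from $\Phi_{ab}(P)$ have the same law as the data from $P$ with center $\nu$. Stationarity gives $\nu=\Pi_{ab}T\nu$, so
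$$\nu-\pi=\Pi_{ab}(T-J)(\nu-\pi)+(\Pi_{ab}\pi-\pi).$$
Hence $\|\nu-\pi\|\le3\delta$. We bound the Kullback–Leibler divergence for one set in two ways; compare [5] and [3, Remark 3].

First, reveal $\theta$. The two Dirichlet laws have the same total parameter, and the second derivative of $\log\Gamma$ is $O(k^2)$ at arguments of order $1/k$. The divergence is therefore $O(k^2\delta^2)$.

Second, reveal the $n$ initial states. By the Pólya urn representation, they can be generated from a random partition whose law depends only on $\alpha_0$ and $n$, by giving each block an independent label drawn from the center. The expected number of blocks is $\sum_{i=0}^{n-1}\alpha_0/(\alpha_0+i)=O(\log2n)$. Each label contributes at most $\sum_i(\pi_i-\nu_i)^2/\nu_i=O(k\delta^2)$.

The divergence for all $N$ sets is thus $O(Nk\ell_n\delta^2)$. Since $\mathbb P_P(\Lambda_{ab}<1/2)$ is at most twice the total variation distance, Pinsker's inequality gives the lemma. ∎

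Fix an estimator, which we may take to be deterministic. For (a), let $E$ be the event that it learns all columns, and let $\mathcal F$ contain all pairs. For (b) and (c), fix a state $a$, let $E$ be the event that it learns column $a$, and let $\mathcal F$ contain the pairs $\{a,b\}$ with $b\ne a$. We regard $E$ as a set of values of $(P,\text{data})$. A change of variables gives
$$\mathbb E[1_{\mathcal G}1_E\,\rho_{ab}\Lambda_{ab}]=\Pr\big(P\in\Phi_{ab}(\mathcal G),\ (\Phi_{ab}^{-1}(P),\text{data})\in E\big).$$

The events on the right are disjoint as the pair ranges over $\mathcal F$. To see this, suppose $\Phi_{ab}(P')=\Phi_{a'b'}(P'')$ for different pairs and $P',P''\in\mathcal G$. Then $P''$ and $P'\Pi_{ab}\Pi_{a'b'}$ agree to within $2k^{-1/2}$ in each column. The permutation $\Pi_{ab}\Pi_{a'b'}$ moves some state, and it moves $a$ if $a'=a$. In that column, $P'$ and $P''$ are more than $2\epsilon_0$ apart, so one estimate cannot learn both. Consequently
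$$\mathbb E[1_{\mathcal G}1_E\,\Sigma]\le1,\qquad\text{where }\Sigma=\sum_{\mathcal F}\rho_{ab}\Lambda_{ab}.$$
It follows that $\Pr(E)\to0$ whenever $\Sigma\to\infty$ in probability. On $\mathcal G$ we have $\rho_{ab}\ge e^{-C\sqrt{\log k}}$. So it suffices to find, whp, at least $k^c$ pairs in $\mathcal F$ with $\Lambda_{ab}\ge1/2$.

(a) Take $\delta=k^{-7/2+\epsilon/4}$. By Lemma 3, whp there are at least $k^{\epsilon/5}$ close pairs. Since $Nk\ell_n\delta^2\le k^{-\epsilon/2}$, Lemma 4 and Markov's inequality show that whp at least half of them have $\Lambda_{ab}\ge1/2$.

(b) Take $\delta=k^{-5/2+\epsilon/4}$. Whp at most $k^{1-\epsilon/5}$ bins of length $\delta$ cover all the $\pi_i$. Then only $o(k)$ states lie in bins with at most $k^{\epsilon/10}$ members. By exchangeability, state $a$ whp belongs to at least $k^{\epsilon/10}-1$ close pairs. Again $Nk\ell_n\delta^2\le k^{-\epsilon/2}$, and we conclude as in (a).

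(c) The symmetric Dirichlet law is invariant under permutations, so $\Lambda_{ab}=1$ for all $k-1$ pairs.

In (b) and (c) the bounds are uniform in $a$, and averaging over $a$ finishes the proof. ∎

## C Proof of Theorem 3

In this appendix, $\Delta$ ranges over all matrices $I-Y$ with $Y$ doubly stochastic. Such matrices satisfy $J\Delta=\Delta J=0$ and $\|\Delta\|\le2$. Row $a$ and column $a$ each have $\ell_1$ norm $2\Delta_{aa}$, so $|\Delta|_1=2\,\mathrm{tr}\,\Delta$.

We use symmetrization and contraction [16] in the following form. If $V_i$ are independent integrable random vectors, $\varepsilon_i$ are independent signs, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then
$$\mathbb E\sup_{|x|_1\le1}\Big|\sum_i\big(\phi(\langle V_i,x\rangle)-\mathbb E\phi(\langle V_i,x\rangle)\big)\Big|\le4\,\mathbb E\Big|\sum_i\varepsilon_iV_i\Big|_\infty .\tag{5}$$

### C.1 Wrong Matchings Create Negative Entries

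By (1), the first-order effect of a wrong matching is $qG\Delta G$. We first bound its average entry from below.

**Lemma 5.** $\|\Delta\|_F\prec|G\Delta G|_1$.

*Proof.* By Lemma 1(2), whp
$$\langle H^2,H\Delta H\rangle=\langle H^\top H^2H^\top,\Delta\rangle\ge a_k\,\mathrm{tr}\,\Delta-o(1)|\Delta|_1\ge c|\Delta|_1 .$$
The left side is at most $k\,|H^2|_\infty|G\Delta G|_1$. Hence
$$|\Delta|_1\prec\sqrt k\,|G\Delta G|_1.\tag{6}$$

The matrix $g=W/\beta-\mathbf 1\mathbf 1^\top$ has i.i.d. centered entries, and $|kG-g|_\infty\prec k^{-1/2}$. Comparing second and fourth moments gives $\mathbb E|(gx)_i|\ge c\|x\|$ for each $x$. Apply (5) with $\phi(t)=|t|$ to the rows of $g$, and then to its columns. In both cases the right side of (5) is at most $k^{1/2+o(1)}$. We obtain a random $\kappa\prec k^{-1/2}$ such that, for all $x$,
$$c\|x\|\le|Gx|_1+\kappa|x|_1,\qquad c\|x\|\le|G^\top x|_1+\kappa|x|_1 .$$

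Apply the second inequality to each row of $\Delta$, and take the $\ell_2$ norm over the rows. Minkowski's inequality gives
$$c\|\Delta\|_F\le\sum_j\|\Delta G_j\|+\kappa|\Delta|_1 .$$
Apply the first inequality to each $\Delta G_j$ and sum:
$$c\sum_j\|\Delta G_j\|\le|G\Delta G|_1+\kappa\,k|G|_\infty|\Delta|_1 .$$
Thus $\|\Delta\|_F\prec|G\Delta G|_1+k^{-1/2}|\Delta|_1$, and (6) completes the proof. ∎

Next we show that the smallest entries of $P$ detect this perturbation, uniformly in $\Delta$.

**Lemma 6.** *Let $m=k^\tau$ with $\tau\in(0,4/3]$ fixed. Then*
$$\|\Delta\|_F\prec\frac{k^2\|(P+qG\Delta G)^-\|_F+|\Delta|_1}{\sqrt m}+k\Big(\frac m{k^2}\Big)^{1/\beta}.$$

*Proof.* Let $p=m/k^2$, and choose $t=O(p^{1/\beta})$ with $\Pr(W_{11}\le t)=p$. Let $S=\{(i,j):W_{ij}\le t\}$. Whp $|S|\le2m$.

We first decouple $S$ from $G$. Take an independent copy $W'$ of $W$, and let $S^*=\{(i,j):\min(W_{ij},W'_{ij})\le t\}$. Let $\widetilde W$ equal $W'$ on $S^*$ and $W$ elsewhere. Conditionally on either $W_{ij}\le t$ or $W_{ij}>t$, the entry $\widetilde W_{ij}$ has the Gamma$(\beta,1)$ law. So $\widetilde W$ is distributed as $W$ and is independent of $S$. Define $\widetilde Z$ and $\widetilde G$ from $\widetilde W$.

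Condition on $\widetilde W$, and apply (5) with $\phi(x)=x^-$ and $V_{ij}=1_S(i,j)\,(\widetilde G_{ia}\widetilde G_{bj})_{a,b}$. The right side of (5) is at most $C|\widetilde G|_\infty^2\sqrt{m\log k}$. The entries of $\widetilde G\Delta\widetilde G$ sum to zero, so their negative parts sum to half the $\ell_1$ norm. With Lemma 5 for $\widetilde G$, this gives
$$p\|\Delta\|_F\prec\sum_{(i,j)\in S}(\widetilde G\Delta\widetilde G)_{ij}^-+\frac{\sqrt m}{k^2}|\Delta|_1.\tag{7}$$

We now replace $\widetilde G$ by $G$. Each row and column of $S^*$ has $O_\prec(d)$ elements, where $d=1+m/k$. Hence $Z_j-\widetilde Z_j\prec d$, and $G_{ij}-\widetilde G_{ij}\prec d/k^2$ outside $S^*$. For given $a,b$, only $O_\prec(d^2)$ elements $(i,j)\in S$ have $(i,a)\in S^*$ or $(b,j)\in S^*$. Therefore
$$\sum_{(i,j)\in S}|G_{ia}G_{bj}-\widetilde G_{ia}\widetilde G_{bj}|\prec\frac{d^2}{k^2}+\frac{md}{k^3}\prec\frac{\sqrt m}{k^2},$$
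where the last step uses $m\le k^{4/3}$. Multiplying by $|\Delta_{ab}|$ and summing shows that (7) also holds with $G$ in place of $\widetilde G$.

Finally, $q(G\Delta G)^-_{ij}\le(P+qG\Delta G)^-_{ij}+P_{ij}$, and $P_{ij}\prec t/k$ on $S$. By Cauchy–Schwarz,
$$\sum_{(i,j)\in S}(G\Delta G)^-_{ij}\prec\sqrt m\,\|(P+qG\Delta G)^-\|_F+mt/k .$$
Substitute this into (7) and divide by $p$. ∎

### C.2 Analysis of Algorithm 1

Replacing $(\widehat A,X,Y)$ by $(\widehat A\Pi^{-1},\Pi X,\Pi Y)$ preserves the objective, the constraints, the rounding and the starting point. We may therefore assume $\Pi=I$.

We prove by induction that $\mathrm{tr}(I-X)\le s$. This holds initially. Suppose it holds for some $s\in[1,k]$, and let $Y$ be feasible in Step 3. Write $D=I-X$ and $\Delta=I-Y$, so that $|\Delta|_1\le4s$.

**Linearization error.** First let $\widehat A=T$. The matrices $M_L=(I-qGD)^{-1}$ and $M_R=(I-qDG)^{-1}$ whp have norm at most 2. By (1), $B=P+E$, where
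$$E=qGDGM_R=qM_LGDG,\qquad G+E=GM_R .$$
Since $Y-X=D-\Delta$,
$$B-qB(Y-X)B=P+qG\Delta G+R,\tag{8}$$
with
$$R=q^2\Big(G[DGD]G-M_LG[DG(D-\Delta)]G-G[(D-\Delta)GD]G\Big)M_R .$$
For $D_1,D_2\in\{D,\Delta\}$ we have $|(D_1GD_2)_{ab}|\le4(D_1)_{aa}(D_2)_{bb}|G|_\infty$. The diagonal entries of $D_1$ and $D_2$ lie in $[0,1]$ and sum to at most $2s$. So $\|D_1GD_2\|_F\le8s|G|_\infty$, and Lemma 1 gives $\|R\|_F\prec s/k^2$.

The matrix $(rI+qXT)^{-1}=r^{-1}(I-qP)M_R$ has bounded norm. Replacing $T$ by $\widehat A$ therefore changes the left side of (8) by $O(k^{-2})$ in Frobenius norm. So (8) holds for every allowed $\widehat A$, with a remainder satisfying $\|R\|_F\prec s/k^2$.

**Contraction.** The choice $Y=I$ is feasible. Since $P\ge0$, its objective value is $O_\prec(s/k^2)$ by (8). Hence the $Y$ selected in Step 3 satisfies $\|(P+qG\Delta G)^-\|_F\prec s/k^2$.

Let $\gamma=\min\{1/6,\ (1/\beta-1/2)/3\}$, which is positive because $\beta<2$. Choose $m$ to be an integer power of $k^\gamma$ in $[sk^\gamma,sk^{2\gamma}]$. Then $m\le k^{4/3}$. Only boundedly many exponents occur, so Lemma 6 holds for all of them simultaneously. It gives
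$$\|\Delta\|_F\prec\frac s{\sqrt m}+\sqrt m\Big(\frac m{k^2}\Big)^{1/\beta-1/2}\le2\sqrt s\,k^{-\gamma/2}.\tag{9}$$
The nearest permutation matrix $X'$ satisfies $\|I-X'\|_F\le2\|\Delta\|_F$. Hence
$$\mathrm{tr}(I-X')=\tfrac12\|I-X'\|_F^2\le2\|\Delta\|_F^2\le s/2 .$$

All these estimates hold on one event of probability $1-o(1)$, uniformly in $s,X,Y$ and $\widehat A$. This completes the induction. When the algorithm stops, $X$ is a permutation matrix with $\mathrm{tr}(I-X)<1$, so $X=I$. The bound on $\widehat P$ follows because $(rI+qT)^{-1}$ has bounded norm. This proves (b).

For (a), suppose that $X\ne I$ is a permutation matrix with $\Psi(TX)\ge0$. Then $B(X)\ge0$ by (1). Take $\widehat A=T$ and $s=\mathrm{tr}(I-X)$. The choice $Y=X$ has objective value zero, so (9) applies to it. But $\|I-X\|_F=\sqrt{2s}$, which contradicts (9). ∎

## D Proofs of Theorems 2 and 4 and Corollary 1

### D.1 Recovering the Unordered Columns

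Let $\theta_l$ be the initial distribution of set $l$, and let $f_l$ be the empirical distribution of its observations. We have $\mathbb E\|f_l-T\theta_l\|^2\le1/n$. So for any fixed $C'$ and any $N=O(k^7)$, a large enough polynomial $n$ gives whp
$$\mathbf 1^\top f_l=1,\qquad\|f_l-T\theta_l\|\le k^{-C'}\qquad\text{for all }l\le N.\tag{10}$$
Our estimators use the data only through vectors satisfying (10). A bar denotes an average over $l$.

**Lemma 7.** *Let $\beta>0$, let the center be balanced, and fix $K\ge2$. There are $C,C'$ such that, given (10) with $N=\lceil Ck\log k\rceil$, a polynomial-time algorithm whp returns $\widehat A$ with $\|\widehat A-T\Pi\|_F\le k^{-K}$ for some permutation matrix $\Pi$.*

*Proof.* Let $\eta=k^{-K-3}$, and let $\kappa>0$ be a small constant. The constants $c_1,C_1$ below do not depend on $\kappa$.

*Sets dominated by one state.* For $i\ne j$, let $\mathcal C_{ij}=\{l:\theta_{lj}\ge1-\kappa,\ \theta_{li}\le\eta\}$. The Beta density gives
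$$\Pr(\theta_{lj}\ge1-\kappa)=(1+o(1))\,\alpha_0\mu_jI_\kappa,\qquad I_\kappa=\int_{1-\kappa}^1x^{-1}(1-x)^{\alpha_0-1}dx .$$
The ratio $\theta_{li}/(1-\theta_{lj})$ is independent of $\theta_{lj}$. It has a Beta law with parameters $O(1/k)$ and $\alpha_0-o(1)$. So it has mean $O(1/k)$ and exceeds $\eta$ with probability $O((\log k)/k)$. Put $M=NI_\kappa/k$. If $C$ is large enough in terms of $\kappa$, Chernoff bounds give whp, for all indices,
$$|\mathcal C_{ij}|\ge c_1M,\qquad\sum_l\theta_{la}\,1\{\max_{j\ne a}\theta_{lj}\ge1-\kappa\}\le C_1\kappa M,\qquad\frac{c_1}k\le\bar\theta_a\le\frac{C_1}k.\tag{11}$$

Set $y_l=(1-\eta)f_l+\eta\bar f$ and $z_l=T^{-1}y_l$. For large $C'$, Lemma 1(4) gives $|T^{-1}f_l-\theta_l|_1\le\eta^2$. With (11), this shows that $z_l$ is a probability vector and $|z_l-\theta_l|_1\le3\eta$.

*One representative per state.* By parts 2 and 4 of Lemma 1, the observable score
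$$\beta kr^{-2}\,\langle y_l-\mathbf 1/k,\ y_{l'}-\mathbf 1/k\rangle$$
equals $\langle z_l,z_{l'}\rangle+o(1)$, uniformly in $l,l'$. Greedily select a maximal family of sets with self-scores at least $1-3\kappa$ and mutual scores at most $1/2$. Each eligible $z_l$ has a coordinate of size at least $1-4\kappa$. For small $\kappa$, two eligible sets have mutual score above $1/2$ exactly when this coordinate is the same. By (11), every state has an eligible set. So the family contains exactly one representative $l(i)$ for each state $i$.

*One linear program per representative.* Minimize $w^\top\bar y$ subject to $w^\top y_{l(i)}=1$ and $w^\top y_l\ge0$ for all $l$.

For a feasible $w$, put $v=T^\top w$, and let $h$ be $v$ with coordinate $i$ set to zero. Write $z=z_{l(i)}$. Then $v_i=(1-h^\top z)/z_i$ and $|h^\top z|\le4\kappa|h|_1$, so $|v|_1\le2+2|h|_1$. For $l\in\mathcal C_{ij}$, the constraint $v^\top z_l\ge0$ gives
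$$\tfrac12h_j^-\le\sum_{a\ne j}\theta_{la}h_a^++4\eta|v|_1 .$$
Average over $l\in\mathcal C_{ij}$, sum over $j\ne i$, and use (11):
$$|h^-|_1\le C_1\kappa|h|_1+8k\eta|v|_1 .$$
The point $v=e_i/z_i$ is feasible. The objective at a general feasible $v$ exceeds its value there by
$$h^\top\bar z-\frac{\bar z_i}{z_i}h^\top z\ \ge\ \frac{c_1|h|_1-C_1|h^-|_1-C_1\kappa|h|_1}k .$$
For small $\kappa$, this is at least $c_1|h|_1/(2k)-O(\eta)$. So the minimum is attained, and every minimizer has $|h|_1=O(k\eta)$.

Let $\Omega$ have the $k$ minimizers as its rows. Up to the order of the rows, $\Omega T$ is a diagonal matrix with entries in $[1/2,2]$, plus an error of entrywise $\ell_1$ norm $O(k^2\eta)$. Invert $\Omega$ and rescale each column to sum to one. Since $\|T\|=O(1)$, the result $\widehat A$ satisfies $\|\widehat A-T\Pi\|_F=O(k^2\eta)\le k^{-K}$. ∎

### D.2 Proof of Theorem 2

Use $N=\lceil k^{6+\epsilon}\rceil$ or $N=\lceil k^{4+\epsilon}\rceil$ sets, according to the goal. Obtain $\widehat A$ from Lemma 7 with $K$ large, using the first $\lceil Ck\log k\rceil$ sets.

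Bernstein's inequality gives $|\bar\theta-\pi|_\infty\prec(kN)^{-1/2}$. Since $T\pi=\pi$ and $|T|_\infty\prec1/k$, the same bound holds for $|T\bar\theta-\pi|_\infty$. By (10) and Lemma 1(4), the vectors $\bar f$ and $\widehat A^{-1}\bar f$ therefore estimate $\pi$ and $\Pi^{-1}\pi$ with entrywise error $O_\prec((kN)^{-1/2})$.

Match the coordinates of these two vectors by rank, obtaining a permutation matrix $X$. Put $\delta=k^{\epsilon/4}(kN)^{-1/2}$. Whp $\Pi X$ fixes every state that belongs to no $\delta$-close pair. By Lemma 3, whp there is no such pair for the larger $N$, and there are $o(k)$ such pairs for the smaller $N$.

Return $\widehat P=\Psi(\widehat AX)$. By (1) and Lemma 1, $\|\widehat P-P\Pi X\|\prec1/k$. Every correctly matched column thus has $\ell_1$ error $O_\prec(k^{-1/2})$. ∎

### D.3 Proof of Theorem 4

Part (a) follows from Lemma 7 with $K=2$ and Theorem 3(b).

For (b), the state counts of the sets form a sufficient statistic with at most $(n+1)^{kN}$ values. We may therefore assume that the estimator has at most this many outputs. By Lemma 1(5) and the independence of the columns, a fixed matrix learns at least half of the columns with probability at most $2^ke^{-ck^2/2}$. A union bound over the outputs proves the claim. ∎

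### D.4 Proof of Corollary 1

Given $U$ and $\sigma$, we can simulate HMM data from observed states and carry out the relabeling. Every HMM estimator thus yields an estimator for the observed chain, and Theorem 1 applies.

For the upper bounds, repeatedly choose a set uniformly at random and take an unused observation from it, $n$ times in all. Given $P$ and the $\theta_l$, these observations are i.i.d. from a spherical Gaussian mixture with means $U_j$ and weights $T\bar\theta$. Whp $\bar\theta\ge c\pi$ entrywise, so every weight is at least $c/k$.

Hsu and Kakade [17, Theorem 3] show that the means of such a mixture can be estimated up to permutation, to accuracy $\eta$ and with failure probability at most $1/k$. Their time and sample size are polynomial in $d$, $k$, $1/\eta$, $\sigma$, $\|U\|$, $\|U^\dagger\|$ and the reciprocal of the smallest weight.

Take $\eta$ to be a sufficiently small inverse power of $k$, and let $\widehat U$ be their estimate. Apply $\widehat U^\dagger$ to the mean observation of set $l$, and project the result onto the hyperplane $\mathbf 1^\top f=1$. For a large enough polynomial $n$, the resulting vectors $f_l$ whp satisfy (10), up to a common relabeling of the states. The proofs of Theorems 2 and 4(a) then apply unchanged. ∎
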